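\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\SSR}{\mathsf{SSR}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Mah}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{Exact Average-Hard Attention Transformers with Layer Normalization\\
are Almost Always Constant-Depth Threshold Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

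\begin{document}
\maketitle

\begin{abstract}
Constant-depth threshold circuits are the standard upper bound on what a transformer computes in one pass.
For average-hard attention, \citet{strobl2023} obtains logspace-uniform $\TC^0$ when numbers are rounded to logarithmic precision.
\citet{chiang2025} obtains DLOGTIME-uniform $\TC^0$ without rounding, but keeps all numbers rational and therefore excludes layer normalization.
This paper extends the bound to exact real arithmetic with any fixed number of layer normalizations, real weights, and sinusoidal or rotary position encodings.
A language recognized by such a transformer is in DLOGTIME-uniform $\TC^0$ whenever it is unaffected by exponentially small changes of the real parameters.
With no stability assumption, almost every value of the parameters gives a language in $\TC^0$, decided by uniform circuits that read the leading digits of the parameters.
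Algebraic weights may stay fixed in both statements, so that only the normalization constants and the encoding frequencies vary.
A uniform bound for every rational normalization constant would place the sum of square roots problem in $\mathsf{NP}$, which has been an open question since 1976.
\end{abstract}

\section{Introduction}

A transformer \citep{vaswani2017} processes all positions of its input at once, through a fixed number of layers.
Circuits of constant depth are organized in the same way, and simulating transformers by circuits has become the main tool for identifying problems that transformers cannot solve; see the survey by \citet{kolaitis2026}.

For average-hard attention, this line of work has proceeded in three steps.
\citet{merrill2022} gave a simulation by non-uniform $\TC^0$ circuits over floating-point numbers.
Building on the treatment of softmax attention by \citet{merrill2023}, \citet[Theorem~2]{strobl2023} made the circuits logspace-uniform for transformers of precision $O(\log n)$.
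\citet[Theorem~7]{chiang2025} then removed rounding and reached DLOGTIME-uniformity, for transformers with rational weights, rational position encodings of polynomial length, and no layer normalization.
To our knowledge this is the most general uniform bound for exact average-hard attention.
It leaves out two components of the original architecture, namely layer normalization \citep{ba2016} and sinusoidal position encodings, both of which produce irrational numbers.

Our contribution is a simulation that includes these components and still rounds nothing.
A normalization divides a vector by $\sqrt{t+v}$, where $v$ is its variance and $t>0$ is a constant, which we call the \emph{stabilizer}.
We regard the stabilizers, the encoding frequencies, and any chosen subset of the weights as real \emph{parameters}.
All other weights are fixed algebraic numbers.
We prove three statements.
\begin{enumerate}[label=(\arabic*)]
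\item Given an input and a cube of parameters, however small, a DLOGTIME-uniform $\TC^0$ circuit finds a subcube on which all attention patterns and the final decision are constant, and computes them (Theorem~\ref{thm:cube}).
\item A language that is unaffected by parameter changes of size $2^{-\poly(n)}$ is in DLOGTIME-uniform $\TC^0$. Moreover, almost every parameter value gives a language in $\TC^0$, with the digits of the parameters as the only advice (Theorem~\ref{thm:main}).
\item The digits cannot be dispensed with, and the exceptional parameters cannot be removed without new upper bounds for the sum of square roots problem (Theorem~\ref{thm:limits}).
\end{enumerate}
The theorems of Strobl and Chiang correspond to the case of Theorem~\ref{thm:main} with no parameters, where the stability condition is void.
Table~\ref{table:overview} compares the results.

These statements cannot be obtained by approximating the square roots, as \citet[Theorem~14]{chiang2025} does for softmax attention.
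Average-hard attention is discontinuous, so a simulation has to tell an exact tie of two scores from a very small difference.
After normalization and averaging, that difference is built from nested sums of $n$ square roots.
Its algebraic degree can be exponential in $n$, and the classical separation bounds are then doubly exponentially small.
Even the sign of one unnested sum $\sum_i\pm\sqrt{a_i}$ is not known to be decidable in $\mathsf{NP}$ \citep{garey1976}; the known upper bounds lie in the counting hierarchy \citep{allender2009,meiburg2026}.
Adding independent noise to the scores is not an option either, since this would destroy the ties on which averaging depends.
We show that one number per normalization, shared by all $n$ positions, gives enough freedom to make all gaps at least $2^{-\poly(n)}$, apart from the ties that hold for every value of the parameters.

Several ideas in the proof have earlier sources.
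\citet{kayal2012} used Wronskians to bound the order of vanishing of sums of square roots of polynomials.
Counting real zeros through Wronskians is classical \citep{voorhoeve1975,koiran2015}.
Our induction over the parameters follows the pattern of \citet{schwartz1980} and \citet{zippel1979}.
Solving a nearby instance exactly is known in computational geometry as controlled perturbation \citep{halperin1998}, and \citet{erickson2020} bound the precision needed for polynomial sign tests on perturbed inputs.
Non-uniform $\TC^0$ bounds are known for piecewise polynomial networks with real weights \citep{maass1997} and for unnested sums of square roots of unary integers \citep{balaji2024}.
The new ingredient is a quantitative lower bound on a Wronskian that depends only on the size of the radicands and the gaps between them (Lemma~\ref{lem:wronskian}).
These gaps are expressions of the same kind with one normalization fewer, so the bound can be iterated through the layers.

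\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Arithmetic & Parameters & Uniformity of $\TC^0$\\
\midrule
\citet{merrill2022} & floating point & none & non-uniform\\
\citet{strobl2023} & $O(\log n)$ bits & none & logspace\\
\citet{chiang2025} & exact in $\Q$, no normalization & none & DLOGTIME\\
\midrule
Theorem~\ref{thm:main}(a) & exact in $\R$, with normalization & robust & DLOGTIME\\
Theorem~\ref{thm:main}(b) & exact in $\R$, with normalization & almost all & DLOGTIME, given their digits\\
\bottomrule
\end{tabular}
\caption{Circuit simulations of average-hard attention transformers.}
\label{table:overview}
\end{table}

\section{Preliminaries}

We first collect the mathematical and circuit-theoretic facts that we use, and then define the transformer model and its attention heads.

\subsection{Basic Mathematical Notation and Definitions}

We write $[n]=\{1,\dots,n\}$.
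The expression $\poly(s)$ stands for a quantity bounded by $(s+1)^C$, where $C$ depends at most on the transformer under consideration.
A set is \emph{$\eta$-separated} if any two of its elements are at distance at least $\eta$.
The \emph{sign} of a real number is one of $-,0,+$.

\paragraph{Algebraic numbers.}
Fix a number field $K\subset\R$; the reader may think of $K=\Q$.
An element of $K$ has \emph{size at most $s$} if it equals $\beta/q$, where $q\in[2^s]$ and $\beta$ is an algebraic integer whose conjugates have modulus at most $2^s$.
The norm of a nonzero algebraic integer is a nonzero integer.
Hence
\begin{equation}\label{eq:liouville}
|a|\ge 2^{-s[K:\Q]}\qquad\text{for every nonzero $a\in K$ of size at most $s$.}
\end{equation}

\paragraph{Mahler measure.}
For a nonzero complex polynomial $P=c\prod_j(z-\alpha_j)$, let $\Mah(P)=|c|\prod_j\max(1,|\alpha_j|)$.
This function is multiplicative, and so it extends to nonzero rational functions.
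Let $\deg P\le D$.
Expanding the product shows that every coefficient of $P$ has modulus at most $2^D\Mah(P)$.
Moreover,
\begin{align}
|P(z)|&\le \Mah(P)\,(1+|z|)^D &&\text{for all $z$},\label{eq:upper}\\
|P(z)|&\ge \Mah(P)\Bigl(\frac{\eta}{1+|z|}\Bigr)^{D} &&\text{if $0<\eta\le1$ and $|z-\alpha_j|\ge\eta$ for all $j$}.\label{eq:lower}
\end{align}
Both hold factor by factor. For \eqref{eq:lower}, use $\max(1,|\alpha|)\le\max(1,|z|+|z-\alpha|)\le(1+|z|)|z-\alpha|/\eta$.

\paragraph{Wronskians.}
For a list $A=(g_1,\dots,g_r)$ of analytic functions on an interval, $W(A)=\det\bigl(g_i^{(j-1)}\bigr)_{i,j\in[r]}$, with $W(\emptyset)=1$.
The Wronskian of linearly independent analytic functions is not identically zero.
We also use Jacobi's identity
\begin{equation}\label{eq:jacobi}
W(A)\,W(A,g,h)=W(A,g)\,W(A,h)'-W(A,g)'\,W(A,h).
\end{equation}

\subsection{Circuit computations}

A $\TC^0$ circuit family has constant depth and polynomial size, and uses $\land$, $\lor$, $\neg$ and majority gates of unbounded fan-in.
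Unless stated otherwise, \emph{uniform} means DLOGTIME-uniform \citep{barrington1990}.
Uniform $\TC^0$ functions are closed under composition and under polynomially many parallel applications.
Circuits represent an element of $K$ by its rational coordinates in a fixed basis.

Comparison, division, iterated addition and iterated multiplication of binary integers, and hence of rationals, are in uniform $\TC^0$ \citep{hesse2002}.
The same is true of approximating the roots of a rational polynomial of fixed degree to within $2^{-a}$, where $a$ is given in unary \citep{jerabek2012}.
This covers elements of $K$ and $x^{-1/2}$ for rational $x>0$.
Finally, $\cos x$ and $\sin x$ for rational $|x|\le 2n$ are approximated to within $2^{-a}$ by $O(n+a)$ terms of their Taylor series, which is again a uniform $\TC^0$ computation.

\subsection{Transformers}

A transformer has $m\ge0$ \emph{parameters} $t=(t_1,\dots,t_m)$, ranging over $\Omega=(0,2)^m$.
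We put $\Omega_b=[2^{-b},2)^m$ for integers $b\ge1$.
Each of the first $m_0$ parameters is a \emph{weight parameter} or a \emph{frequency}, and the remaining ones are \emph{stabilizers}.
A \emph{weight} is a polynomial over $K$ in the weight parameters.
Thus a weight may be a fixed algebraic number, and an arbitrary real weight can be written as $a+t_\ell$ with $a\in\Z$.

\begin{definition}[Transformer]\label{def:transformer}
A \emph{transformer} $T$ over a finite alphabet $\Sigma$ maps $w\in\Sigma^n$ to the vectors $\enc(w_i,i,n)\in K^k$, $i\in[n]$, where $\enc$ is computed by uniform $\TC^0$ circuits of size $\poly(n)$.
It then applies a fixed list of \emph{sublayers}.
Each sublayer reads fixed coordinates of the encoding and of the outputs of earlier sublayers, and produces one vector of fixed dimension per position.
It is either an attention head (Definition~\ref{def:head}) or applies one of the following maps at every position $i$:
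\begin{enumerate}[nosep]
\item an affine map whose coefficients are weights;
\item the coordinatewise map $\ReLU(x)=\max(0,x)$;
\item the rotation of $\R^2$ by the angle $it_\ell$, where $t_\ell$ is a frequency;
\item the \emph{normalization} $x\mapsto x/\sqrt{t_\ell+\|x\|^2/d}$ on $\R^d$, where $t_\ell$ is a stabilizer;
\item a floating-point function, as defined below.
\end{enumerate}
The $j$-th normalization uses the stabilizer $t_{m_0+j}$.
All arithmetic is exact.
We write $T_t$ for $T$ with parameter value $t$, and $L(T_t)$ for the set of inputs on which a designated output coordinate at position $n$ is positive.
\end{definition}

Since a sublayer may read any earlier one, the definition includes residual connections, multiple heads, and normalization at any place in a layer.
Layer normalization is a normalization between two affine maps.
Rotating a constant vector gives sinusoidal encodings, and rotating queries and keys gives rotary encodings \citep{su2024}.
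Normalizing $x$ with stabilizer $t_\ell$ is the same as normalizing $\sqrt{\varepsilon/t_\ell}\,x$ with stabilizer $\varepsilon$.
One may therefore also think of all normalizations as sharing a fixed constant $\varepsilon$, each with a scalar gain on its input.

\paragraph{Floating-point functions.}
These are optional, and serve to include the model of \citet{strobl2023}.
For $p=O(\log n)$, let $\F_p$ be the set of numbers $u\cdot2^z$ where $u$ and $z$ are integers of at most $p/2$ bits.
It has $\poly(n)$ elements, each of size $\poly(n)$.
A \emph{floating-point function} maps a fixed number of real arguments to a vector over $\F_p$.
Its value must be computed, by uniform $\TC^0$ circuits of size $\poly(n)$, from the signs of the differences $x-f$ between its arguments $x$ and the elements $f\in\F_p$.
Truncation to $\F_p$ is an example.
All our proofs remain valid if ``uniform'' is read as ``logspace-uniform'' throughout.
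Under that reading, truncation followed by any linear-space function is also an example, because its table can be written down in space $O(\log n)$.

\begin{definition}[Robust recognition]\label{def:robust}
$T$ \emph{recognizes $L$ robustly} if there are a rational point $t^*\in\Omega$ and a polynomial $b$ such that, for every $n$, the languages $L(T_t)$ and $L$ agree on $\Sigma^n$ for all $t\in\Omega$ with $\|t-t^*\|_\infty\le2^{-b(n)}$.
\end{definition}

This condition concerns only the final decision.
It requires no margin, either between scores or at the output, and it allows the attention patterns to change with $t$.
For $m=0$ it is ordinary recognition.

\subsection{Attention}

\begin{definition}[Average-hard attention head]\label{def:head}
A head reads a query $q_i$, a key $k_i$ and a value $x_i$ at each position $i$.
The \emph{score} $\sigma_{ij}$ is either the inner product $q_i\cdot k_j$ or a scalar floating-point function of $(q_i,k_j)$.
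The index $j$ ranges over $[n]$, or over $[i]$ if the head is masked.
Let $\cM_i$ be the set of those $j$ that maximize $\sigma_{ij}$.
The output at position $i$ is $|\cM_i|^{-1}\sum_{j\in\cM_i}x_j$.
\end{definition}

We now separate the discrete choices of a computation from its arithmetic.

\begin{definition}[Tests and branches]\label{def:branch}
The \emph{tests} of $T$ on inputs of length $n$ are the arguments of $\ReLU$, the differences $\sigma_{ij}-\sigma_{ij'}$ of inner-product scores, the differences $x-f$ consulted by floating-point functions, and the final output.
They fall into a constant number of \emph{rounds}, one for each sublayer and a last one for the output.
A \emph{branch} assigns a sign to each of these $\poly(n)$ tests.
The \emph{true branch} of $(w,t)$ consists of the signs that occur when $T_t$ runs on $w$.
\end{definition}

Any branch can be \emph{forced} on a computation, by consulting the prescribed signs instead of the actual ones.
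Each $\ReLU$ then becomes the identity or zero, and each floating-point function becomes a constant.
Each $\cM_i$ becomes a fixed set; for inner-product scores it is the set of $j$ for which no test $\sigma_{ij}-\sigma_{ij'}$ is prescribed to be negative.
An average over the empty set is taken to be zero.
For a fixed input and a fixed branch, every activation and every test is thus a smooth function of $t$ on all of $\Omega$.
The following property is immediate by induction on the sublayers.
\begin{quote}
$(\star)$ A forced test depends only on the signs prescribed in earlier rounds. If these agree with the true branch of $(w,t)$, then its value at $t$ is its value in the true computation.
\end{quote}

\section{Main result}

We show that a forced test is either identically zero or at least $2^{-\poly(n)}$ in absolute value at most points of any sufficiently large grid with spacing $2^{-\poly(n)}$.
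Lemmas~\ref{lem:wronskian} and~\ref{lem:one} treat one parameter, and Lemmas~\ref{lem:closure} and~\ref{lem:grid} extend the bound to several.
Lemma~\ref{lem:operations} connects this to transformers, after which we construct the circuits.

For $v_1,\dots,v_N\ge0$ and a single variable $t>0$, put $y_i=(t+v_i)^{-1/2}$, and let $\Gamma(v_1,\dots,v_N)$ be the list of the functions
\[
1,\qquad y_i\quad(i\in[N]),\qquad y_iy_j\quad(1\le i\le j\le N).
\]

\begin{lemma}\label{lem:wronskian}
Let $H\ge2$ and $1\le N\le s$, and let $v_1,\dots,v_N\in[0,H]$ have pairwise distances at least $1/H$.
Let $\Gamma=\Gamma(v_1,\dots,v_N)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every sublist $A$ of $\Gamma$, the function $W(A)$ has at most $\poly(s)$ zeros in $(0,\infty)$.
\item There is a set $Z$ of at most $\poly(s)$ complex numbers such that $|W(\Gamma)(t)|\ge(\eta/H)^{\poly(s)}$ whenever $0<\eta\le1$ and $t\in(0,2)$ is at distance at least $\eta$ from $Z$.
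\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=|\Gamma|$, $D=Nr^2$ and $Q=\prod_i(t+v_i)$.
Every $g\in\Gamma$ has the form $\prod_iy_i^{e_i(g)}$, so that
\[
g'/g=-\sum_i\frac{e_i(g)}{2(t+v_i)} .
\]
Call $\{i: e_i(g)\text{ is odd}\}$ the \emph{odd set} of $g$.
The members with empty odd set form the list $\Gamma_0=(1,y_1^2,\dots,y_N^2)$.
Every other member is determined by its odd set.
Analytic continuation around $-v_i$ changes the sign of $y_i$ and of no other $y_j$.
A linear relation in $\Gamma$ therefore splits into relations between members with the same odd set.
The list $\Gamma_0$ is linearly independent, as its poles show, and hence so is $\Gamma$.

For a sublist $A$, let $R_A=W(A)/\prod_{g\in A}g$, which is not identically zero.
By induction on $j$, the function $Q^jg^{(j)}/g$ is a polynomial of degree at most $jN$.
Consequently
\begin{equation}\label{eq:RA}
R_A=P_A\big/Q^{|A|(|A|-1)/2}\qquad\text{for a nonzero polynomial $P_A$ with }\deg P_A\le D .
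\end{equation}
This proves (a).
For (b) we bound $\Mah(R_\Gamma)$ from below. The order of a list affects only the sign of $R_A$.

Let $g,h\in\Gamma$ lie outside $A$ and have different odd sets.
Dividing \eqref{eq:jacobi} by $W(A,g)W(A,h)$ gives
\begin{equation}\label{eq:phi}
\varphi:=\frac{R_A\,R_{A,g,h}}{R_{A,g}\,R_{A,h}}
=\frac{R_{A,h}'}{R_{A,h}}-\frac{R_{A,g}'}{R_{A,g}}+\frac{h'}{h}-\frac{g'}{g}.
\end{equation}
The right-hand side shows that $\varphi$ vanishes at infinity and has at most $2D+N\le3D$ poles, all of them simple.
In lowest terms, its numerator and denominator thus have degree at most $3D$.
Its residues outside $\{-v_1,\dots,-v_N\}$ are integers.
Choose $i$ in exactly one of the two odd sets.
The residue at $-v_i$ then lies in $\frac12+\Z$.

The distances from $-v_i$ to the poles cut $(0,1/H)$ into at most $3D+1$ intervals.
Let $\rho$ be the midpoint of a longest one.
The circle $|z+v_i|=\rho$ stays at distance at least $1/(8DH)$ from all poles, and it encloses no $-v_j$ with $j\ne i$.
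The residues inside it sum to an element of $\frac12+\Z$.
By the residue theorem, some point $z$ of the circle has $|\varphi(z)|\ge1/(2\rho)\ge1$.
As $|z|\le H+1$, applying \eqref{eq:upper} to the numerator and \eqref{eq:lower} to the denominator yields
\[
\Mah(\varphi)\ge\kappa:=\bigl(8DH(H+2)^2\bigr)^{-3D}\ge H^{-\poly(s)} .
\]
By \eqref{eq:phi} and multiplicativity,
\begin{equation}\label{eq:step}
\frac{\Mah(R_{A,g,h})}{\Mah(R_{A,g})}\ \ge\ \kappa\,\frac{\Mah(R_{A,h})}{\Mah(R_A)} .
\end{equation}

If $h\notin\Gamma_0$, then \eqref{eq:step} applies to every $g\neq h$.
Starting from $R_{(h)}=R_\emptyset=1$ and adding the members of $A$ one at a time, we get $\Mah(R_{A,h})\ge\kappa^{|A|}\Mah(R_A)$ for every $A$ that does not contain $h$.
Adding the members outside $\Gamma_0$ to $\Gamma_0$ one at a time now gives
\[
\Mah(R_\Gamma)\ge\kappa^{r^2}\,\Mah(R_{\Gamma_0}).
\]
The $j$-th derivative of $y_i^2$ is $(-1)^jj!\,(t+v_i)^{-j-1}$, so Vandermonde's determinant gives
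\[
R_{\Gamma_0}=\pm\,Q^{-N}\prod_{j\in[N]}j!\ \prod_{i<j}(v_i-v_j).
\]
Since $1\le\Mah(Q)\le H^N$, we have $\Mah(R_{\Gamma_0})\ge H^{-2N^2}$, and therefore $\Mah(P_\Gamma)\ge\Mah(R_\Gamma)\ge H^{-\poly(s)}$.

Let $Z$ be the set of roots of $P_\Gamma$.
For $t\in(0,2)$ we have $Q(t)\le(H+2)^N$, and $g(t)\ge1/(H+2)$ for all $g\in\Gamma$.
Statement (b) follows from \eqref{eq:RA} and \eqref{eq:lower}.
\end{proof}

The next lemma has one case for each kind of parameter.

\begin{lemma}\label{lem:one}
Let $H\ge2$, and let $\Gamma$ be one of the following lists of functions of $t$:
\begin{enumerate}[nosep]
\item $1,t,\dots,t^s$;
\item $1$ together with $\cos(jt)$ and $\sin(jt)$ for $j\in[s]$;
\item $\Gamma(v_1,\dots,v_N)$, under the assumptions of Lemma~\ref{lem:wronskian}.
\end{enumerate}
Let $F=\sum_{g\in\Gamma}c_gg$ with real coefficients, and let $X\subset[1/H,2)$ be $1/H$-separated.
Then all but at most $\poly(s)$ points $x\in X$ satisfy $|F(x)|\ge H^{-\poly(s)}\max_g|c_g|$.
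\end{lemma}

\begin{proof}
We may assume that $\max_g|c_g|=1$.

In Case~1 we have $\Mah(F)\ge2^{-s}$.
Each root of $F$ is at distance less than $1/(2H)$ from at most one point of $X$, and \eqref{eq:lower} applies at all other points.

In Case~2 we have $|F(t)|=|P(e^{\mathrm it})|$ for a polynomial $P$ of degree at most $2s$ with a coefficient of modulus at least $1/2$.
The points $e^{\mathrm ix}$, $x\in X$, are $1/(2H)$-separated, so the same argument works with distance $1/(4H)$.

In Case~3, write $\Gamma=(g_1,\dots,g_r)$ and $A_j=(g_1,\dots,g_j)$.
We first show that every nonzero $f$ in the span of $\Gamma$ has at most $\poly(s)$ positive zeros.
By Lemma~\ref{lem:wronskian}(a), the zeros of $W(A_1),\dots,W(A_r)$ cut $(0,\infty)$ into $\poly(s)$ open intervals.
On each of them, \eqref{eq:jacobi} gives
\[
\Bigl(\frac{W(A_{j-1},f)}{W(A_j)}\Bigr)'=\frac{W(A_{j-1})\,W(A_j,f)}{W(A_j)^2}.
\]
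By Rolle's theorem, $W(A_{j-1},f)$ has at most one more zero there than $W(A_j,f)$.
If $g_e$ is the last member with a nonzero coefficient in $f$, then $W(A_{e-1},f)$ is a nonzero multiple of $W(A_e)$ and has no zero there.
So $f=W(A_0,f)$ has fewer than $r$ zeros in each interval.

If $F$ is constant, then $|F|=1$ and we are done.
Otherwise $F-\gamma$ and $F+\gamma$ are nonzero members of the span for every $\gamma>0$.
Hence $\{t>0:|F(t)|<\gamma\}$ is a union of $\poly(s)$ intervals.
It remains to find $\gamma\ge H^{-\poly(s)}$ such that none of these intervals contains two points of $X$.
It suffices that $|F|$ reach $\gamma$ on every closed interval $J\subset[1/H,2)$ of length $1/H$.

On $[1/H,2)$, the derivatives of order at most $r$ of all $g\in\Gamma$ are bounded by $B=r!\,H^{r+1}$.
The left half of $J$ contains a point $t_0$ at distance at least $1/(4H(|Z|+1))$ from the set $Z$ of Lemma~\ref{lem:wronskian}(b).
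Thus $|W(\Gamma)(t_0)|\ge H^{-\poly(s)}$.
Solving for the coefficients by Cramer's rule gives
\[
1=\max_g|c_g|\le\frac{r!\,B^{r-1}}{|W(\Gamma)(t_0)|}\ \max_{0\le j<r}|F^{(j)}(t_0)| .
\]
So $|F^{(j)}(t_0)|\ge\beta$ for some $j<r$, where $\beta=H^{-\poly(s)}\le1$ does not depend on $J$.
Put $u=\beta/(2r^2B)$.
Then $[t_0,t_0+ju]\subseteq J$, and $|F^{(j)}|\ge\beta/2$ on this interval because $|F^{(j+1)}|\le rB$.
The $j$-th finite difference of $F$ at $t_0$ with step $u$ equals $u^jF^{(j)}(\xi)$ for some $\xi$ in this interval, and its absolute value is at most $2^j\max_J|F|$.
Therefore $\max_J|F|\ge\gamma:=(u/2)^r\beta/2$, and $\gamma\ge H^{-\poly(s)}$.
\end{proof}

We next define two classes of functions of the parameters.
The smaller one will contain the activations, and the larger one the scores and variances.

\begin{definition}\label{def:classes}
Let $\cA_0(s)=\cE_0(s)$ be the set of elements of $K$ of size at most $s$.
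For $\ell\in[m]$, the class $\cE_\ell(s)$ consists of the functions $\sum_{g\in\Gamma}c_gg$ on $(0,2)^\ell$ with all $c_g\in\cE_{\ell-1}(s)$, where $\Gamma$ is the following list in the variable $t_\ell$:
\begin{itemize}[nosep]
\item list~1 of Lemma~\ref{lem:one}, if $t_\ell$ is a weight parameter;
\item list~2 of Lemma~\ref{lem:one}, if $t_\ell$ is a frequency;
\item $\Gamma(v_1,\dots,v_N)$ for some $N\in[s]$ and some nonnegative functions $v_i\in\cE_{\ell-1}(s)$, not necessarily distinct, if $t_\ell$ is a stabilizer.
\end{itemize}
The subclass $\cA_\ell(s)$ is defined in the same way, except that all $c_g$ lie in $\cA_{\ell-1}(s)$ and the products $y_iy_j$, including the squares, have coefficient zero.
The $v_i$ still range over $\cE_{\ell-1}(s)$.
\end{definition}

Both classes grow with $\ell$ and $s$, and they coincide for $\ell\le m_0$.

\begin{lemma}\label{lem:closure}
Let $0\le\ell\le m$.
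\begin{enumerate}[label=(\alph*),nosep]
\item A signed sum of $j$ members of $\cE_\ell(s)$ lies in $\cE_\ell(2js)$, and likewise for $\cA_\ell$.
\item A product of two members of $\cA_\ell(s)$ lies in $\cE_\ell(\poly(s))$. It lies in $\cA_\ell(\poly(s))$ if $\ell\ge m_0$ and one factor lies in $\cA_{m_0}(s)$.
\item On $[2^{-b},2)^\ell$ with $b\ge1$, a member of $\cE_\ell(s)$ and its first partial derivatives are bounded by $2^{b\,\poly(s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All parts follow by induction on $\ell$, and for $\ell=0$ they follow from the definition of size.
For (a), add corresponding coefficients; at a stabilizer, first concatenate the lists of the $v_i$.

For (b), multiply out and collect terms using (a).
Products of polynomials are polynomials, and the same holds for trigonometric polynomials.
At a stabilizer, the product of two affine forms in the $y_i$ is a combination of $1$, the $y_i$ and the $y_iy_j$, with coefficients that are sums of products of two members of $\cA_{\ell-1}(s)$.
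A factor from $\cA_{m_0}(s)$ contains no $y_i$ and only multiplies the coefficients.

For (c), the only case to note is a stabilizer.
There $y_i\le2^{b/2}$ because $v_i\ge0$, and $\partial y_i=-\frac12y_i^3\,\partial(t_\ell+v_i)$ for each partial derivative $\partial$.
\end{proof}

\begin{lemma}\label{lem:grid}
There is a constant $C$ with the following property.
Let $s\ge2$, $b\ge1$ and $0\le\ell\le m$, and let $F\in\cE_\ell(s)$ not be identically zero.
Let $X_1,\dots,X_\ell\subset[2^{-b},2)$ be $2^{-b}$-separated sets with at least $G$ elements each.
Then, for $t$ uniform in $X_1\times\dots\times X_\ell$,
\[
\Pr\bigl[\,|F(t)|<2^{-bs^C}\,\bigr]\le s^C/G .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$, letting the constant grow in each of the $m$ steps.
The case $\ell=0$ is \eqref{eq:liouville}.

Let $F=\sum_gc_gg$ as in Definition~\ref{def:classes}.
If $t_\ell$ is a stabilizer, identify those $v_i$ that are equal as functions and collect terms.
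By Lemma~\ref{lem:closure}(a), the coefficients and the differences $v_i-v_j$ then lie in $\cE_{\ell-1}(\poly(s))$.
No difference with $i\ne j$ is identically zero.
In all cases, some coefficient $c$ is not identically zero.

Apply the induction hypothesis to $c$ and to the differences, and apply Lemma~\ref{lem:closure}(c) to the $v_i$.
This gives a number $H=2^{b\,\poly(s)}\ge2^b$ such that, except with probability $\poly(s)/G$ over $(t_1,\dots,t_{\ell-1})$,
\[
|c|\ge1/H,\qquad 0\le v_i\le H,\qquad |v_i-v_j|\ge1/H\quad(i\ne j).
\]
Fix such $t_1,\dots,t_{\ell-1}$.
By Lemma~\ref{lem:one}, all but $\poly(s)$ values $t_\ell\in X_\ell$ satisfy $|F(t)|\ge H^{-\poly(s)}\ge2^{-b\,\poly(s)}$.
\end{proof}

We now return to transformers.

\begin{lemma}\label{lem:operations}
Let $T$ be a transformer.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $w\in\Sigma^n$ and every branch, each forced test lies in $\cE_m(\poly(n))$.
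\item Given $w$, a branch, integers $a$ and $b$ in unary, and a dyadic point $x\in\Omega_b$, the values of all forced tests at $x$ can be approximated to within $2^{-a}$ in uniform $\TC^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction on the sublayers that, once the normalizations with stabilizers $t_{m_0+1},\dots,t_\ell$ and no others have been applied, all activations lie in $\cA_\ell(\poly(n))$.
The encodings, the weights, the entries of the rotations, the elements of $\F_p$ and the numbers $1/|\cM_i|$ lie in $\cA_{m_0}(\poly(n))$.
Under a forced branch, each sublayer other than a normalization outputs affine combinations of $O(n)$ earlier activations with coefficients of this kind.
Lemma~\ref{lem:closure}(a) and (b) therefore preserve the claim.

Now let the normalization with stabilizer $t_{\ell+1}$ receive $(x_1,\dots,x_d)$ at some position.
By Lemma~\ref{lem:closure}, the function $v=\sum_j x_j\cdot(x_j/d)$ lies in $\cE_\ell(\poly(n))$, and it is nonnegative everywhere.
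So the outputs $x_j(t_{\ell+1}+v)^{-1/2}$ lie in $\cA_{\ell+1}(\poly(n))$ by definition.
This completes the induction.

Every test is an activation, an activation minus a float, or a difference of two inner products of activations.
It thus lies in $\cE_m(\poly(n))$.

(b) The forced choices, including the sets $\cM_i$, are read off the branch in uniform $\TC^0$.
What remains is an arithmetic circuit of constant depth and size $\poly(n)$.
Its leaves are coordinates of $x$, elements of $K$, and numbers $\cos(ix_\ell)$ and $\sin(ix_\ell)$.
Its gates are sums, binary products, and maps $u\mapsto u^{-1/2}$ applied to values $u\ge2^{-b}$.
By induction on the depth, all values are bounded by $2^{b\,\poly(n)}$.
As long as all errors are below $2^{-b-1}$, each gate therefore magnifies errors by a factor of at most $2^{b\,\poly(n)}$.
Since the depth is constant, it suffices to evaluate each leaf and gate to $a+b\,\poly(n)$ fractional bits, using the operations of Section~2.2.
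\end{proof}

For the next two proofs, fix a polynomial $s=s(n)\ge2$ such that $T$ has at most $s$ tests and all forced tests lie in $\cE_m(s)$.
Let $C$ be an integer for which Lemma~\ref{lem:grid} holds.
A \emph{cube of order $b\ge1$} is a set $x+[0,2^{-b}]^m\subset\Omega$ with $x\in2^{-b}\Z^m$.
It is contained in $\Omega_b$, and it is represented by $x$ together with $b$ in unary.

\begin{theorem}\label{thm:cube}
For every transformer $T$ there is a uniform $\TC^0$ function that maps an input $w$ and a cube $B$ to a cube $B'\subseteq B$ and a branch which is the true branch of $(w,t)$ for every $t\in B'$.
In particular, it computes the exact decision of $T_t$ on $w$ for all $t\in B'$.
\end{theorem}

\begin{proof}
We process the rounds in order.
We maintain a cube $B$, of order $b$ say, together with signs for the earlier rounds that are true at every point of $B$.
Let $F_1,F_2,\dots$ be the tests of the current round, forced by these signs.
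By $(\star)$, they take their true values throughout $B$.

Let $G$ be the least power of two above $s^{C+1}$, and put $b_1=b+\log_2G$ and $\gamma=2^{-b_1s^C}$.
Divide $B$ into $G^m$ cubes of order $b_1$, and let $X$ be the grid of their lower corners.
It has $\poly(n)$ points.
By Lemma~\ref{lem:grid} and a union bound, there is a point $x^*\in X$ with $|F_j(x^*)|\ge\gamma$ for every $F_j$ that is not identically zero.

By Lemma~\ref{lem:operations}(b), we can compute in parallel an approximation $\widetilde F_j(x)$ within $\gamma/4$ of $F_j(x)$, for all $j$ and all $x\in X$.
Say that $x$ \emph{detects} $F_j$ if $|\widetilde F_j(x)|>\gamma/2$.
No point detects a test that is identically zero, whereas $x^*$ detects all other tests.
The circuit selects the first $x\in X$ that detects every test detected anywhere on $X$.
It assigns the sign of $\widetilde F_j(x)$ to each detected test, and the sign $0$ to the others.

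The undetected tests are identically zero.
A detected test has $|F_j(x)|>\gamma/4$, and $F_j(x)$ has the assigned sign.
By Lemma~\ref{lem:closure}(c), we can choose $b'=b_1\poly(s)\ge b_1$ such that no $F_j$ varies by more than $\gamma/4$ on the cube $x+[0,2^{-b'}]^m\subseteq B$.
All assigned signs are true on this cube, and we pass it to the next round.

Each round is a uniform $\TC^0$ computation of size polynomial in $n$ and $b$, and it multiplies the order by $\poly(n)$.
The number of rounds is constant, so their composition is in uniform $\TC^0$.
\end{proof}

We can now bound the languages that these transformers recognize.

\begin{theorem}\label{thm:main}
Let $T$ be a transformer with average-hard attention as in Definition~\ref{def:transformer}.
\begin{enumerate}[label=(\alph*)]
\item If $T$ recognizes $L$ robustly, then $L$ is in uniform $\TC^0$. The same holds if $\{t: L(T_t)=L\}$ is dense in some nonempty open subset of $\Omega$.
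\item For Lebesgue-almost every $t\in\Omega$, the language $L(T_t)$ is in $\TC^0$. More precisely, there is a single uniform $\TC^0$ family that receives $w$ and the first $\poly(|w|)$ binary digits of each parameter and that, for almost every $t$, decides whether $w\in L(T_t)$ for all but finitely many $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $t^*$ and $b$ be as in Definition~\ref{def:robust}; we may assume that $b$ has nonnegative integer coefficients.
For a sufficiently large constant $c$, truncating $t^*$ to $b(n)+c$ fractional bits gives a cube of order $b(n)+c$ that contains $t^*$.
It is computable in uniform $\TC^0$, and $T_t$ agrees with $L$ on $\Sigma^n$ at each of its points.
Applying Theorem~\ref{thm:cube} to this cube decides $L$.

For the second statement, fix a cube $B$ inside the open set.
The cube $B'$ returned on input $w$ contains some $t$ with $L(T_t)=L$, so the returned decision is again correct.

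(b) Let $b=b(n)$ be a polynomial to be chosen, and put $\gamma=2^{-bs^C}$.
Call $t$ \emph{good for $n$} if $t\in\Omega_b$ and $|F(t)|\ge\gamma$ for every forced test $F$ that is not identically zero, over all $w\in\Sigma^n$ and all branches.
There are at most $|\Sigma|^n3^ss$ such tests.

Choose $u$ uniformly in $[0,2^{-b})^m$, and let $X_\ell=\{u_\ell+j2^{-b}:1\le j<2^{b+1}\}$.
A uniform point of this random grid is uniform in $\Omega_b$.
By Lemma~\ref{lem:grid}, each of the tests is smaller than $\gamma$ in absolute value on at most a fraction $s^C2^{-b}$ of $\Omega_b$.
The points that are not good for $n$ hence make up at most a fraction
\[
\bigl(m+|\Sigma|^n3^ss^{C+1}\bigr)2^{-b}
\]
of $\Omega$.
Choose $b$ so that this is at most $2^{-n}$.
By the Borel--Cantelli lemma, almost every $t$ is good for all but finitely many $n$.

Let $t$ be good for $n$, and let $x$ be its truncation to $b'\ge b$ fractional bits, so that $x\in\Omega_b$.
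By Lemma~\ref{lem:closure}(c), a suitable $b'=\poly(n)$ ensures $|F(x)-F(t)|\le\gamma/8$ for all forced tests.
The circuit goes through the rounds in order.
In each round it forces the signs found so far and approximates every test at $x$ to within $\gamma/8$.
It reports the sign $0$ if the result is at most $\gamma/2$ in absolute value, and the sign of the result otherwise.
Since $F(t)=0$ or $|F(t)|\ge\gamma$, this is the sign of $F(t)$.
By $(\star)$, the circuit finds the true branch of $(w,t)$, and with it the decision.

Hard-wiring the digits and the finitely many exceptions places $L(T_t)$ in $\TC^0$.
\end{proof}

Theorem~\ref{thm:main} does not cover every individual parameter value, and part~(b) uses the digits of the parameters.
Our last result explains both restrictions.
The sum of square roots problem $\SSR$ asks whether $\sum_i\delta_i\sqrt{a_i}>0$, for signs $\delta_i=\pm1$ and positive binary integers $a_i$.
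We use the fact that a representation of a positive integer as a sum of four squares can be found by a zero-error randomized algorithm in expected polynomial time \citep{rabin1986,pollack2018}.

\begin{theorem}\label{thm:limits}
For every rational $t^*\in(0,2)$ there is a transformer $T$, with rational weights and bounded rational encodings, whose only parameter is one stabilizer and which has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\SSR$ reduces to $L(T_{t^*})$ by a zero-error many-one reduction in expected polynomial time.
\item The languages $L(T_t)$, $t\in(0,2)$, are pairwise distinct. Hence all but countably many of them are undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the denominator of $t^*$, and fix $e$ with $2^e\ge18q$.
The alphabet is $\{-1,0,1\}^5$.
An input of length $2h^2$, with $h$ a power of two, is viewed as $h$ rows of $2h$ symbols.
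For other lengths the encoding is zero.
In row $i$ and column $j$, the encoding holds the symbol, the numbers $i/h$ and $(i/h)^2$, and a number $\pi_j$, which is $2^{-j}$ for $j\le h$ and $1$ for $j>h$.

The transformer first multiplies each component $c$ of the symbol by $\pi_j$, using
\[
c\pi_j=\ReLU(\pi_j+c-1)-\ReLU(\pi_j-c-1).
\]
A head with query $(2i/h,-1)$ in row $i$ and key $(i'/h,(i'/h)^2)$ in row $i'$ attends exactly to the row of the query.
It averages the products over this row, and the result is scaled by $2^e/q$ to give a vector $u_i\in\R^5$.
Every multiple of $2^{-h}$ in $[-h,h]$ has the form $\sum_jc_j\pi_j$ with $c_j\in\{-1,0,1\}$, where the fractional part is written in binary and the integer part in unary.
So the input can prescribe any vectors $u_i\in[-9,9]^5$ with $qu_i\in2^{e-h}\Z^5$.

Next, the vector $(u_i,-u_i)$ is normalized.
It has mean zero, so centering it would change nothing.
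A head with constant scores then averages the first coordinate over all positions.
Thus $T_t$ accepts if and only if
\begin{equation}\label{eq:accept}
\sum_{i\in[h]}\frac{u_{i,1}}{\sqrt{t+\|u_i\|^2/5}}>0 .
\end{equation}
Unused rows are set to zero below.

(a) Given an instance of $\SSR$, let $M=2\max_ia_i$.
Choose powers of two $\lambda_i\le1$ such that $\mu_i=\lambda_i^2a_iM^2$ lies in $[4,16)$, and put
\[
\nu_i=5\mu_i-5t^*-\lambda_i^2a_i^2\ \ge\ 4\mu_i-10\ >\ 0 .
\]
The number $(q/\lambda_i)^2\nu_i$ is an integer.
Writing it as a sum of four squares gives $z_i\in(\lambda_i/q)\Z^4$ with $\|z_i\|^2=\nu_i$.
Let $u_i=(\delta_i\lambda_ia_i,z_i)$.
Then $t^*+\|u_i\|^2/5=\mu_i$, and in particular $\|u_i\|^2<80$.
These vectors can therefore be prescribed with $h$ polynomial in the length of the instance.
At $t=t^*$, the $i$-th term of \eqref{eq:accept} is $\delta_i\lambda_ia_i/\sqrt{\mu_i}=\delta_i\sqrt{a_i}/M$, as required.

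(b) Take $u_1=(1,0,0,0,0)$ and $u_2=(-2,z,0,0,0)$ with $z\in(0,9)$ dyadic.
Then \eqref{eq:accept} holds if and only if $t<z^2/15$, and these thresholds are dense in $(0,2)$.
\end{proof}

If the uniform $\TC^0$ bound held for all transformers at even one fixed rational stabilizer, then $\SSR$ would lie in $\mathsf{ZPP}\subseteq\mathsf{NP}$.
A non-uniform bound would give $\SSR\in\mathsf{P/poly}$, which \citet{balaji2024} pose as an open problem.

\section{Conclusions and Future Directions}

We have extended the $\TC^0$ bound for exact average-hard attention from rational computations to transformers with layer normalization, trigonometric position encodings and real weights.
For any language outside uniform $\TC^0$, the parameter values at which a given architecture recognizes it form a nowhere dense set.
The values at which it recognizes some language outside non-uniform $\TC^0$ form a null set.
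We have not shown that this null set is empty, and Theorem~\ref{thm:limits} shows that doing so would give a new upper bound for sums of square roots.

Three restrictions of the model suggest further work.
First, our induction varies each stabilizer separately, and it does not treat one stabilizer that is tied across all layers.
Second, stabilizers must be positive, which excludes constructions that rely on exact scale invariance.
Third, we use that scores and variances have degree at most two in the radicals of each normalization.
Gated feed-forward networks raise this degree, and in degree four the monomials become linearly dependent, since $(v_j-v_i)y_i^2y_j^2=y_i^2-y_j^2$.
Extending Lemma~\ref{lem:grid} to that setting, or to exact softmax heads that feed into average-hard ones, appears to need a further idea.

\end{document}
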